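\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tw}{\tilde w}

\title{Negative Correlation of Tweedie and Target Score Estimators\\
via Elementary Variance Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Duston and Bui-Thanh that the Tweedie and Target Score Identity (TSI) estimators have negatively correlated errors at small diffusion times. We obtain:
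(i) a one paragraph argument, valid for every sample size, when the importance weights are bounded and the curvature is positive, as in the original proof;
(ii) a proof of about a page that needs no bound on the weights and gives a sample size threshold independent of time; and
(iii) an example showing that a vanishing Hessian at the query point must be excluded.
We use no central limit theorem and no inequality for log concave measures.
\end{abstract}

\section{Introduction}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$p_0$, $s_0=\nabla\log p_0$, $H=-\nabla^2\log p_0$ & target density on $\R^d$, its score and its curvature\\
$(y,t)$ & query point and diffusion time\\
$X^1,\dots,X^N$ & independent reference samples from $p_0$\\
$z=e^ty$, $h=e^{2t}-1$ & center and squared width of the weight kernel\\
$\pi$, $\mu$ & posterior law of the clean state, and its mean\\
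$\ell=\max\{h^{1/2},N^{-1/d}\}$, $n=N\ell^d$ & resolution and local sample size\\
$|Y|$, $\|Y\|_q$, $\Var Y$ & Euclidean norm, $(\E|Y|^q)^{1/q}$, $\E|Y-\E Y|^2$\\
\bottomrule
\end{tabular}
\end{center}

The score of a diffused density can be estimated from a reference set by self normalized importance sampling (SNIS) in two ways. The Tweedie estimator averages the reference points, and the TSI estimator averages their scores. For a Gaussian target the score is a decreasing affine map, so the two errors oppose each other and partly cancel in a blend. The main theorem of Duston and Bui-Thanh \cite{DB}, \emph{Negative correlation for small time $t$ and large $N_{\mathrm{ref}}$}, extends this to non-Gaussian targets.

Their proof splits the score into a linear part and a remainder. It estimates the two contributions through strong log concavity of the posterior, the Brascamp--Lieb inequality, Bakry--\'Emery concentration, sub-Gaussian moment bounds, and the central limit theorem for SNIS. We keep the splitting and need none of these tools. The reason is that \emph{the weights depend only on the distances from the samples to one point}. Given those distances, the estimators are fixed linear combinations of independent vectors. Also, their weight is concentrated at a distance not much larger than that of the nearest sample or the width of the kernel.

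The paper makes three contributions.
\begin{itemize}
\item First, Proposition~\ref{prop:bounded} shows that under the hypotheses used in the original proof, the conclusion follows from the second moment of a sum of independent vectors.
\item Second, Theorem~\ref{thm:main} proves the result without the bounded weights hypothesis. This matters because that hypothesis cannot hold uniformly as $t\to0$. The theorem is our main result, and its proof does not use the proposition.
\item Finally, Proposition~\ref{prop:example} shows that the one condition we add to the original statement, $H(y)\neq0$, cannot be omitted.
\end{itemize}

\section{Relation to Prior Work}

Tweedie's formula is classical \cite{Efron}, and the TSI was developed for score estimation by De Bortoli et al.\ \cite{TSM}. The SNIS estimators considered here, the negative correlation theorem, and the splitting \eqref{eq:split} are taken from \cite{DB}. We know of no other proof of the theorem. The argument in \cite{DB} expands covariances in $1/N$ at fixed $t$, with no control of the remainders as $t\to0$. Our bounds hold jointly in $N$ and $t$.

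Kahouli et al.\ \cite{CVSI} express the best blend through posterior covariances of the two signals. Duston and Bui-Thanh \cite{LFGI} later expressed the best matrix valued blend through the posterior mean of $H$. These identities describe exact posterior draws. They do not give the sign of the SNIS covariance, which involves squared weights and a random denominator.

Finite sample upper bounds for SNIS appear in \cite{APSS,DJKW}, and Niedoba et al.\ \cite{Niedoba} use nearest neighbors in SNIS score estimation. The devices in our upper bound are standard. Treating a small denominator separately and bounding moments of the nearest neighbor distance are familiar from nonparametric regression \cite{GKKW}. Inequality \eqref{eq:softmin} is the usual comparison of an exponentially weighted average with a minimum; see, for example, \cite{LB}. We prove all the estimates we use.

\section{Theory: From Radial Weights to Negative Correlation}

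\subsection{The Tweedie and TSI Estimators}

The Ornstein--Uhlenbeck transition from $x$ has law $\mathcal N(e^{-t}x,(1-e^{-2t})I)$. As a function of $x$, its density at $y$ is proportional to
\[
w(x)=e^{-|x-z|^2/(2h)},\qquad z=e^ty,\quad h=e^{2t}-1 .
\]
The posterior is $\pi\propto wp_0$. We write $\pi g=\int g\,d\pi$, and $\E$ denotes expectation over samples from $p_0$. Put
\[
w_i=w(X^i),\qquad S=\sum_{i=1}^Nw_i,\qquad \tw_i=\frac{w_i}S,\qquad
\hat g=\sum_{i=1}^N\tw_i\,g(X^i),\qquad \hat\mu=\sum_{i=1}^N\tw_iX^i .
\]
The two estimators are
\[
\hat s_{\mathrm{TWD}}=\frac{e^{-t}\hat\mu-y}{1-e^{-2t}},\qquad
\hat s_{\mathrm{TSI}}=e^t\sum_{i=1}^N\tw_i\,s_0(X^i).
\]

The main text of \cite{DB} measures their errors from their expectations, while its appendix measures them from the exact posterior averages. We cover both conventions. Fix either
\[
\Delta_g=\hat g-\E\hat g\qquad\text{or}\qquad \Delta_g=\hat g-\pi g ,
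\]
and write $\Delta_x$ when $g(x)=x$. In both cases $\Delta_g$ is linear in $g$, vanishes on constants, and satisfies $\|\Delta_g\|_2\le\|\hat g-\pi g\|_2$. The errors and their correlation are
\[
\varepsilon_{\mathrm T}=\frac{e^{-t}\Delta_x}{1-e^{-2t}},\qquad
\varepsilon_{\mathrm C}=e^t\Delta_{s_0},\qquad
\rho=\E[\varepsilon_{\mathrm T}^\top\varepsilon_{\mathrm C}].
\]
If $s_0(x)=\text{const}-Ax+f(x)$ for a matrix $A$, then $\Delta_{s_0}=-A\Delta_x+\Delta_f$. By Cauchy--Schwarz,
\begin{equation}\label{eq:split}
(1-e^{-2t})\,\rho\;\le\;
-\underbrace{\E[\Delta_x^\top A\Delta_x]}_{\text{dominant term}}
+\underbrace{\|\Delta_x\|_2\,\|\Delta_f\|_2}_{\text{cross term}} .
\end{equation}

\subsection{Negative Correlation at Small Time}

The theorem in \cite{DB} assumes that $H\succeq mI$ and $\|\nabla^3\log p_0\|_{\mathrm{op}}\le c$ on the support, that $H(\mu)\succeq0$, and that $0<w_{\min}\le w_i\le w_{\max}$. It concludes that there are $N^*$ and $t^*$ with $\rho<0$ for all $N\ge N^*$ and $t\le t^*$. Our standing assumptions are the following.
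\begin{enumerate}
\item[(A1)] The set $\Omega=\{p_0>0\}$ is open and convex, and $\|\nabla^3\log p_0\|_{\mathrm{op}}\le c$ on $\Omega$.
\item[(A2)] For some $\alpha>0$, we have $\PP(|X^1|>u)=O(u^{-\alpha})$ as $u\to\infty$.
\end{enumerate}
Both hold in the setting of \cite{DB}. There $\log p_0$ is differentiable at every point of the support, so the support is open as well as closed, and $\Omega=\R^d$. We allow other $\Omega$ only so that bounded weights can occur. Assumption (A2) follows from the existence of $\E\hat\mu$ for a single pair $(N,t)$, which \cite{DB} presupposes. Indeed, a half space that contains all the samples contains $\hat\mu$, so $\PP(v^\top X^1>u)^N\le\E|\hat\mu|/u$ for every unit vector $v$.

We begin with the situation treated by the original proof, whose time threshold depends on $w_{\max}/w_{\min}$ and on the least eigenvalue of $H(\mu)$.

\begin{proposition}[Bounded weights: every sample size]\label{prop:bounded}
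Fix $(y,t)$. Suppose that $H(\mu)\succeq\lambda I$ with $\lambda>0$, and that $0<w_{\min}\le w\le w_{\max}$ on $\Omega$. Let $K=w_{\max}/w_{\min}$. If $8c^2hK^3\log K<\lambda^2$, then $\rho<0$ for every $N\ge1$.
\end{proposition}

\begin{proof}
For $x,x'\in\Omega$, the parallelogram law gives
$e^{|x-x'|^2/(4h)}=w(\frac{x+x'}2)^2/(w(x)w(x'))\le K^2$. Thus the diameter $D$ of $\Omega$ satisfies
\begin{equation}\label{eq:diam}
D^2\le 8h\log K .
\end{equation}
By (A1), $f(x)=s_0(x)+H(\mu)x$ is $cD$-Lipschitz, so $\Var_\pi f\le c^2D^2\Var_\pi x$. For any function $g$ and constant vector $a$, expanding the square gives
\[
\|S(\hat g-a)\|_2^2=N\,\E w_1\;\pi(w|g-a|^2)+N(N-1)(\E w_1)^2\,|\pi g-a|^2 .
\]
Since $Nw_{\min}\le S\le Nw_{\max}$, it follows that
\[
\|\Delta_x\|_2^2\ge\frac{w_{\min}\E w_1}{Nw_{\max}^2}\Var_\pi x>0,\qquad
\|\Delta_f\|_2^2\le\frac{w_{\max}\E w_1}{Nw_{\min}^2}\Var_\pi f .
\]
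Hence $\|\Delta_f\|_2\le cDK^{3/2}\|\Delta_x\|_2<\lambda\|\Delta_x\|_2$. Apply \eqref{eq:split} with $A=H(\mu)$.
\end{proof}

\begin{remark}
With $K$ and $\lambda$ treated as constants, this is the original conclusion with $N^*=1$. However, \eqref{eq:diam} shows that no single $K$ works for all small $t$, and that on $\R^d$ none works for any $t$. Read literally, the weight hypothesis makes the original statement vacuous. The next theorem therefore does without it.
\end{remark}

Define
\[
\ell=\max\{h^{1/2},N^{-1/d}\},\qquad n=N\ell^d\ge1 .
\]
Thus $\ell$ is the larger of the kernel width and the sample spacing, and a ball of radius $\ell$ holds on the order of $n$ samples. Requiring $\ell$ to be small is the same as requiring $t\le t^*$ and $N\ge N^*$, with no relation between $t$ and $N$. From now on, $\lesssim$, $\gtrsim$ and $\asymp$ denote bounds that hold for all sufficiently small $\ell$, with positive constants depending only on $p_0$ and $y$.

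\begin{theorem}[Negative correlation without weight bounds]\label{thm:main}
Assume (A1) and (A2), and let $y\in\Omega$ satisfy $H(y)\ne0$. Suppose that $H(\mu)\succeq0$ for all small $t$, or only that $H(y)\succeq0$. Then there are $N^*$, $t^*>0$ and $\gamma>0$ such that
\[
\E[\varepsilon_{\mathrm T}^\top\varepsilon_{\mathrm C}]\le-\frac{\gamma\,\ell^2}{n\,t}<0
\qquad\text{for all } N\ge N^* \text{ and } 0<t\le t^* .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:post}, $\mu\to y$ as $t\to0$, so $A=H(y)\succeq0$ under either hypothesis. Let $\lambda>0$ be its largest eigenvalue and $v$ a corresponding unit eigenvector. Lemma~\ref{lem:lower} gives
\[
\E[\Delta_x^\top A\Delta_x]\ge\lambda\Var(v^\top\hat\mu)\gtrsim \ell^2/n .
\]
By Taylor's theorem, $f(x)=s_0(x)-s_0(y)+A(x-y)$ satisfies $|f(x)|\le\frac c2|x-y|^2$. Lemma~\ref{lem:upper}, applied to $x-y$ and to $f$, gives
\[
\|\Delta_x\|_2\,\|\Delta_f\|_2\lesssim \ell\log^2(1/\ell)\cdot\ell^2/n .
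\]
For small $\ell$, the cross term in \eqref{eq:split} is therefore at most half the dominant term. The claim follows since $1-e^{-2t}\le2t$.
\end{proof}

The theorem permits a singular $H(y)$ and needs no global lower bound on $H$. The zero matrix has to be excluded, even when $H(\mu)$ is positive definite at every small time.

\begin{proposition}[Failure at a vanishing Hessian]\label{prop:example}
There is a positive density on $\R$ with Gaussian tails, whose logarithm has bounded second and third derivatives, with the following property at $y=0$. For every small $t$ we have $H(\mu)>0$, and yet $\rho>0$ for all large $N$. The same holds for its normalized restriction to $(-1,1)$, whose weights are bounded above and away from zero at each $t$.
\end{proposition}

\begin{proof}
The example is given in Appendix~\ref{app:example}.
\end{proof}

\section{Discussion}

The proof compares two scales. The linear part of the score fluctuates on the scale $\ell/\sqrt n$ because the directions of the nearby samples are random. The remainder fluctuates at most on the scale $\ell^2/\sqrt n$, up to a logarithm. This comparison holds both when many samples share the weight and when the nearest sample carries almost all of it. The second case cannot be avoided, since it occurs for every fixed $N$ as $t\to0$, and a central limit theorem at fixed $t$ does not describe it.

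The result is pointwise in $y$. Its thresholds depend on the dimension and on the size of $p_0$ near $y$, and we have not tried to make them sharp.

\section{Conclusion and Future Work}

Negative correlation of the Tweedie and TSI errors follows from Taylor's theorem and two elementary variance bounds. Under the hypotheses of Theorem~\ref{thm:main}, the optimal blending weight of \cite{DB} therefore lies strictly between $0$ and $1$ for all $N\ge N^*$ and $t\le t^*$. A natural next question is whether the intrinsic dimension can replace $d$ for targets concentrated near a manifold.

\appendix
\section{Proofs}

\subsection{Two variance bounds for Theorem~\ref{thm:main}}

Let $r_i=|X^i-z|$, $r=r_1$ and $R=\min_ir_i$. By the definition of $\ell$,
\[
h\le\ell^2,\qquad\text{and either}\quad h=\ell^2\quad\text{or}\quad n=1 .
\]
Since $|z-y|\le h|y|$, there is a fixed $\delta>0$ such that $p_0\asymp1$ on the ball of radius $\delta$ about $z$. Rescaling inside this ball, and using $r^je^{-r^2/(2u^2)}\lesssim u^j(u/\delta)^d$ outside it, we get
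\begin{equation}\label{eq:moments}
\E[r^j\mathbf 1_{r\le u}]\asymp\E\big[r^je^{-r^2/(2u^2)}\big]\asymp u^{d+j}
\qquad(0\le j\le4,\ \ 0<u\le\ell).
\end{equation}
Taking $u=h^{1/2}$ gives
\begin{equation}\label{eq:post}
\pi(|x-y|^k)\lesssim h^{k/2}\qquad(k=1,2).
\end{equation}

\begin{lemma}[Lower bound for the dominant term]\label{lem:lower}
For every unit vector $v$, we have $\Var(v^\top\hat\mu)\gtrsim\ell^2/n$.
\end{lemma}

\begin{proof}
Condition on $r_1,\dots,r_N$. The weights are then fixed and the samples remain independent. If $r_i\le\ell$, the law of $X^i$ has density $\gtrsim1$ relative to the uniform law on its sphere, so $\Var(v^\top X^i\mid r_i)\gtrsim r_i^2$. By the law of total variance,
\[
\Var(v^\top\hat\mu)\gtrsim N\,\E[\tw_1^2\,r_1^2\,\mathbf 1_{r_1\le\ell}] .
\]
By \eqref{eq:moments}, $N\E[r_1^2\mathbf 1_{r_1\le\ell}]\asymp n\ell^2$. On $\{r_1\le\ell\}$ we have $1/\tw_1\le1+T(h)$, where
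\[
T(\eta)=\sum_{j\ge2}e^{(\ell^2-r_j^2)/(2\eta)}
\]
is independent of $r_1$. So it suffices to show that $T(h)\lesssim n$ with probability $\gtrsim1$.

The inequality $T(h)\le T(\ell^2)$ holds with probability at least a constant $\theta>0$. This is trivial if $h=\ell^2$. If $n=1$, it holds whenever $r_2,\dots,r_N\ge\ell$, which has probability $(1-O(1/N))^{N-1}\gtrsim1$. Finally $\E T(\ell^2)\lesssim n$ by \eqref{eq:moments}, so Markov's inequality gives $T(\ell^2)\lesssim n$ outside an event of probability at most $\theta/2$.
\end{proof}

For the second lemma we need the usual nearest neighbor bound
\begin{equation}\label{eq:nn}
\|R\|_8\lesssim N^{-1/d}\le\ell .
\end{equation}
To check it, note that $\PP(r>u)\le(1+u^d)^{-\beta}$ for all $u>0$, if $\beta>0$ is a small constant. For large $u$ this follows from (A2), and on a bounded range it follows from $\PP(r\le u)\gtrsim u^d$. Hence $\PP(NR^d>u)\le(1+u/N)^{-\beta N}\le(1+\beta u/9)^{-9}$ once $N\ge9/\beta$, and \eqref{eq:nn} follows by integration.

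\begin{lemma}[Upper bound for the cross term]\label{lem:upper}
If $k\in\{1,2\}$ and $|g(x)|\lesssim|x-y|^k$ on $\Omega$, then $\|\hat g-\pi g\|_2\lesssim\ell^k\log(1/\ell)/\sqrt n$.
\end{lemma}

\begin{proof}
Let $G=\{S\ge bn\}$. If the constant $b>0$ is small enough, then $\PP(G^c)\lesssim e^{-bn}$. This is trivial if $n=1$. If $h=\ell^2$, then $\E S\ge4bn$ by \eqref{eq:moments}, and the inequality $e^{-w}\le1-w/2$ on $[0,1]$ gives
\[
\PP(G^c)\le e^{bn}\,\E e^{-S}\le e^{bn-\E S/2}\le e^{-bn}.
\]

\emph{On $G$.} The vector $S(\hat g-\pi g)=\sum_iw_i(g(X^i)-\pi g)$ is a sum of independent centered terms. By \eqref{eq:moments}, \eqref{eq:post} and $w^2\le w$, its second moment is $\lesssim Nh^{k+d/2}\le n\ell^{2k}$. Hence $\|(\hat g-\pi g)\mathbf 1_G\|_2\lesssim\ell^k/\sqrt n$.

\emph{Off $G$.} Jensen's inequality and $S\ge e^{-R^2/(2h)}$ give, for every sample,
\begin{equation}\label{eq:softmin}
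\sum_i\tw_ir_i^2=2h\sum_i\tw_i\log\frac1{w_i}\le2h\log\frac NS\le R^2+2h\log N .
\end{equation}
Since $k\le2$, it follows that $|\hat g-\pi g|\lesssim(R^2+h\log N)^{k/2}$. By Cauchy--Schwarz and \eqref{eq:nn},
\[
\|(\hat g-\pi g)\mathbf 1_{G^c}\|_2\le\|\hat g-\pi g\|_4\,\PP(G^c)^{1/4}
\lesssim\ell^k(\log N)\,e^{-bn/4}\lesssim\frac{\ell^k\log(1/\ell)}{\sqrt n},
\]
where the last step uses $\log N=\log n+d\log(1/\ell)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}\label{app:example}

\begin{proof}
Take $\log p_0(x)=\text{const}+x-x^3/6+x^4$ on $[-1,1]$, and continue it smoothly so that it is a concave quadratic for large $|x|$. The region $|x|\ge1$ makes only exponentially small contributions to the expansions below, so they also apply to the restriction. On $[-1,1]$,
\[
s_0(x)=1-x^2/2+4x^3,\qquad H(x)=x-12x^2 .
\]
Let $\pi_\eta\propto e^{-x^2/(2\eta)}p_0$. Expanding $p_0$ at $0$ shows that the first two moments of $\pi_\eta$ are both $\eta+O(\eta^2)$, and the next two are both $3\eta^2+O(\eta^3)$. Since $\pi=\pi_h$, we obtain $\mu=h+O(h^2)$ and $\pi s_0=1-h/2+O(h^2)$. Thus $H(\mu)>0$ for small $t$, and
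\begin{align*}
J:=\pi_{h/2}\big[(x-\mu)(s_0-\pi s_0)\big]
&=\pi_{h/2}\big[(x-h)(h/2-x^2/2+4x^3)\big]+O(h^3)\\
&=\big(\tfrac14-\tfrac38+3-\tfrac14\big)h^2+O(h^3)>0 .
\end{align*}

Fix such a $t$ and let $N\to\infty$. For $g=x$ or $g=s_0$, write
\[
\sqrt N(\hat g-\pi g)=Z_g\,\frac{\E S}{S},\qquad
Z_g=\frac1{\sqrt N\,\E w_1}\sum_iw_i\big(g(X^i)-\pi g\big).
\]
The variable $Z_g$ is centered and bounded in $L^4$. The factor $\E S/S$ tends to $1$ in probability. By Hoeffding's inequality, it exceeds $2$ only with probability exponentially small in $N$, while $\|\hat g\|_4\le N\|g(X^1)\|_4$. Hence $\sqrt N\Delta_g-Z_g\to0$ in $L^2$ under either centering. Since $w^2p_0\propto\pi_{h/2}$, we conclude that
\[
N(1-e^{-2t})\,\rho\longrightarrow\frac{\E w_1^2}{(\E w_1)^2}\,J>0 .\qedhere
\]
\end{proof}

{\footnotesize
\begin{thebibliography}{10}

\bibitem{APSS}
S.~Agapiou, O.~Papaspiliopoulos, D.~Sanz-Alonso, and A.~M. Stuart,
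\emph{Importance sampling: Intrinsic dimension and computational cost},
Statist. Sci., 32 (2017), pp.~405--431.

\bibitem{TSM}
V.~De~Bortoli, M.~Hutchinson, P.~Wirnsberger, and A.~Doucet,
\emph{Target score matching}, arXiv:2402.08667, 2024.

\bibitem{DJKW}
G.~Deligiannidis, P.~E. Jacob, E.~M. Khribch, and G.~Wang,
\emph{On importance sampling and independent Metropolis--Hastings with an unbounded weight function},
arXiv:2411.09514, 2024.

\bibitem{DB}
A.~Duston and T.~Bui-Thanh,
\emph{Variance reduced diffusion sampling via target score identity},
arXiv:2601.01594, 2026.

\bibitem{LFGI}
A.~Duston and T.~Bui-Thanh,
\emph{Laplace--Fisher gate identities for optimal matrix-gated blended score estimation},
arXiv:2606.25169, 2026.

\bibitem{Efron}
B.~Efron,
\emph{Tweedie's formula and selection bias},
J. Amer. Statist. Assoc., 106 (2011), pp.~1602--1614.

\bibitem{GKKW}
L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk,
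\emph{A Distribution-Free Theory of Nonparametric Regression}, Springer, 2002.

\bibitem{CVSI}
K.~Kahouli, R.~Elie, K.-R. M\"uller, Q.~Berthet, O.~T. Unke, and A.~Doucet,
\emph{Control variate score matching for diffusion models}, arXiv:2512.20003, 2025.

\bibitem{LB}
G.~Leung and A.~R. Barron,
\emph{Information theory and mixing least-squares regressions},
IEEE Trans. Inform. Theory, 52 (2006), pp.~3396--3410.

\bibitem{Niedoba}
M.~Niedoba et al.,
\emph{Nearest neighbour score estimators for diffusion generative models},
arXiv:2402.08018, 2024.

\end{thebibliography}
}

\end{document}
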